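# Discrete Survival Knowledge Distillation: Strict Improvement for Every Teacher and the Optimal Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation lets a survival model fitted to a small cohort borrow from an external teacher. For the discrete-time method DiSKD, Deng et al. (2026) proved a local excess-risk expansion whose remainder is too large to decide whether distillation helps. We settle this question for smooth, regular students with censoring and competing risks. We first sharpen the expansion and find three additional terms, which can reverse the predicted sign of the gain. We then construct a data-driven procedure for students with an interval-specific output layer and small approximation error. Beyond one sample size, it strictly lowers the expected risk for every teacher. The gain is at least of order $1/\{n(p+nB)\}$, where $p$ is the number of parameters and $B$ is the teacher bias. For accurate teachers, the guaranteed gain is arbitrarily close to $(p-2)^2/\{2n(p+nB)\}$ in relative terms. A matching lower bound shows that no estimator can guarantee a larger constant.

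## 1. Introduction

Neural hazard models are often trained on cohorts with few events, while a model fitted elsewhere is available only through its predictions. DiSKD (Deng et al., 2026) uses those predictions by adding a Kullback–Leibler (KL) penalty of weight $\eta$ to the internal negative log-likelihood. It builds on knowledge distillation (Hinton et al., 2015) and on the KL integration method of Wang et al. (2021).

The main theorem of Deng et al. expresses the resulting reduction in expected risk as

$$\frac{\eta}{n}\tau-\frac{\eta^2}{2}B+o(n^{-1}+\eta^2), \tag{1}$$

where $\tau$ measures variance reduction and $B$ measures teacher bias. The two terms balance when $\eta$ is of order $1/n$. Both are then of order $n^{-2}$, below the resolution of the remainder. The authors point out that strict improvement is therefore not established. Their theorem also requires a deterministic weight that tends to zero.

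Other analyses of distillation establish lower variance under an ideal teacher (Menon et al., 2021; Xie et al., 2026), strict gains for ridge self-distillation (Dang et al., 2026), and first-order comparisons of survival transfer methods (Cao & Tian, 2026). The closest guarantees for data-driven weights come from shrinkage theory. Exact dominance is classical for a Gaussian mean (James & Stein, 1961; Baranchik, 1970; Stein, 1981), and Fathi et al. (2022) treat non-Gaussian means. For nonlinear models, Hansen (2016) proves dominance in local asymptotic risk. Cheng et al. (2019) prove asymptotic dominance uniformly over the degree of misspecification.

These last two results control risk up to $o(1/n)$, so they leave the sign undetermined whenever $nB\to\infty$. That includes every fixed biased teacher. Second-order theory (Levit, 1980; Ghosh & Sinha, 1981; Watanabe, 2015) reaches order $n^{-2}$ for a fixed prior or correction. A guarantee over all teachers needs more, because the gain ranges from order $n^{-1}$ to order $n^{-2}$ as the teacher varies.

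We obtain expansions whose errors are small relative to the gain throughout this range. They give four results: (1) a sharp form of the expansion above, with a corrected coefficient that decides the sign at $\eta\asymp1/n$; (2) an output-layer weight that strictly improves on internal training for every teacher, beyond a sample size that does not depend on the teacher; (3) a full-network weight that attains the James–Stein constant, together with one estimator that has both properties; and (4) a lower bound showing that this constant is optimal. To our knowledge, no earlier result gives a strict, teacher-uniform guarantee for censored hazard models.

## 2. Method

### 2.1. Internal Discrete Competing Risks Model

The internal cohort consists of $n$ independent copies of $O=(Z,(Y_k,\delta_k)_{k\le K})$. Here $Y_k$ indicates being at risk in interval $k$, and $\delta_k\in\{0,1\}^J$ records which of $J$ causes, if any, occurs in that interval. Censoring is independent of failure given $Z$. Thus

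$$E(\delta_k\mid\mathcal F_k)=Y_k\lambda_k^\circ(Z),\qquad \mathcal F_k=\sigma(Z,Y_1,\delta_1,\dots,Y_{k-1},\delta_{k-1},Y_k), \tag{2}$$

where $\lambda_k^\circ$ is the vector of true cause-specific hazards.

The student has a parameter $\theta\in\Theta\subset\mathbb R^p$, logits $r_{\theta,k}(Z)\in\mathbb R^J$, and hazards $\lambda_{\theta,k,j}=e^{r_{\theta,k,j}}/(1+\sum_l e^{r_{\theta,k,l}})$. Its loss is

$$m(\theta;O)=\sum_{k=1}^K Y_k\Big\{\log\Big(1+\sum_{j=1}^J e^{r_{\theta,k,j}}\Big)-\delta_k^\top r_{\theta,k}\Big\}.$$

### 2.2. Teacher Predictions

A teacher is any measurable collection of hazard vectors $\tilde\lambda_k(Z)$. It need not be smooth, accurate, or bounded away from zero. A teacher trained on independent data is covered by conditioning on those data. Put

$$q(\theta;O)=\sum_{k=1}^K Y_k\,\mathrm{KL}(\tilde\lambda_k\,\|\,\lambda_{\theta,k}),$$

where the divergence is taken over the $J$ causes and the no-event category.

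### 2.3. Distilled Competing Risks Model

Let $R_n,Q_n$ be the sample means of $m,q$, and let $R,Q$ be their expectations. The DiSKD estimator $\hat\theta_\eta$ is a measurable minimizer of $R_n+\eta Q_n$ over $\Theta$. With $\alpha=\eta/(1+\eta)$, it equivalently minimizes

$$(1-\alpha)R_n+\alpha Q_n. \tag{3}$$

We also allow $\alpha=1$. The internal estimator is $\hat\theta_0$. For any $\Theta$-valued estimator, define

$$\operatorname{Gain}(\hat\theta)=E\,R(\hat\theta_0)-E\,R(\hat\theta).$$

## 3. Theoretical Properties

Throughout, $\Theta$ is compact and convex, and the following conditions hold for some $\Lambda\ge1$.

**(B1) Smoothness.** The logits are seven times continuously differentiable in $\theta$ near $\Theta$. They and these derivatives are bounded by $\Lambda$ on $\Theta$, uniformly in $k$ and $Z$.

**(B2) Regular target.** The ball of radius $1/\Lambda$ about $\theta^\star$ lies in $\Theta$, and $R(\theta)-R(\theta^\star)\ge|\theta-\theta^\star|^2/\Lambda$ on $\Theta$.

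Condition (B2) holds for some $\Lambda$ whenever $R$ has a unique minimizer, in the interior of $\Theta$, with positive definite Hessian. We require more smoothness than Deng et al., but we derive the consistency and moment properties that they assume. Unless stated otherwise, **constants depend only on $(\Lambda,\Theta,p,J,K)$, and never on the teacher.**

With all derivatives evaluated at $\theta^\star$, write

$$H=\nabla^2R,\quad G=\nabla^2Q,\quad b=\nabla Q,\quad \Sigma=E(\nabla m\nabla m^\top),\quad \Omega=E(\nabla q\nabla m^\top).$$

Put $v=H^{-1}b$. The coefficients in (1) are $B=b^\top H^{-1}b$ and $\tau=\operatorname{tr}(H^{-1}GH^{-1}\Sigma)$. Define

$$\tau^\sharp=\tau-\operatorname{tr}(H^{-1}\Omega)+2v^\top E(\nabla^2m\,H^{-1}\nabla m)-E\,\nabla^3R[H^{-1}\nabla m,H^{-1}\nabla m,v]. \tag{4}$$

**Theorem 3.1 (Sharp excess-risk expansion).** *There are $\eta_0,c,C>0$ such that, for every teacher, every $n$, and every $\eta\in[0,\eta_0]$,*

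$$\Big|\operatorname{Gain}(\hat\theta_\eta)-\frac{\eta}{n}\tau^\sharp+\frac{\eta^2}{2}B\Big|\le C\Big(\frac{\eta}{n^2}+\frac{\eta^2}{n}+\eta^3B+e^{-cn}\Big).$$

*Moreover, $E\,R(\hat\theta_0)-R(\theta^\star)=\operatorname{tr}(H^{-1}\Sigma)/(2n)+O(n^{-2})$.*

The student may be arbitrarily misspecified in this theorem. For fixed $y>0$, it gives

$$\operatorname{Gain}(\hat\theta_{y/n})=\frac{y\tau^\sharp-y^2B/2}{n^2}+O_y(n^{-3}).$$

If $B>0$ and $\tau^\sharp>0$, improvement is eventually strict for $0<y<2\tau^\sharp/B$, and the best choice is $y=\tau^\sharp/B$. If $\tau^\sharp<0$, there is a teacher-dependent $\eta_1>0$ such that every weight in $[e^{-cn/2},\eta_1]$ is harmful for large $n$. This can happen even though $\tau>0$.

**Example 3.2 (Sign reversal).** Let $J=K=1$, $\Theta=[-3,3]$, and $r_\theta(Z)=\theta Z$, with $Z$ uniform on $\{1,4\}$. Let the true parameter be $\log2$ and the teacher's parameter be $\log8$. Then $H=G=\Sigma$, so $\tau=1$. The two middle terms of (4) vanish because $\nabla q$ and $\nabla^2m$ depend only on $Z$. Direct calculation gives

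$$2H=\frac29+\frac{256}{289},\qquad 2R'''=-\frac2{27}-\frac{15360}{4913},\qquad 2b=-\frac29-4\Big(\frac{4096}{4097}-\frac{16}{17}\Big).$$

Hence $\tau^\sharp=1-R'''b/H^2\approx-0.19$. The leading terms of (1) predict a gain at $\eta=1/(nB)$, whereas the risk increases. This is consistent with (1), whose remainder absorbs the difference.

## 4. Distillation with Data-Driven Weights

We now choose the weight from the training sample itself. Let $\hat b=\nabla Q_n(\hat\theta_0)$ and $\hat H=\nabla^2R_n(\hat\theta_0)$. Define

$$a=E\sum_kY_k|\lambda_k^\circ-\lambda_{\theta^\star,k}|,\qquad Q^\star=Q(\theta^\star),\qquad \mu=a+\sqrt{Q^\star}.$$

The approximation error $a$ does not involve the teacher and is zero for a correctly specified student.

### 4.1. Distill into the Output Layer

**(B3) Interval-specific outputs.** The parameter is $\theta=(\gamma,\beta)$, where $\beta=(\beta_1,\dots,\beta_K)$ has total dimension $d\ge3$, and

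$$r_{\theta,k}(Z)=r^0_{\gamma,k}(Z)+X_{\gamma,k}(Z)\beta_k.$$

This is the form of a Logistic-Hazard network with backbone $\gamma$. It also covers any architecture with free interval- and cause-specific intercepts, provided $JK\ge3$.

Let $\hat b_k$ be the $\beta_k$-block of $\hat b$. For constants $\omega,L,\kappa>0$, set

$$U=\sum_{k=1}^K\omega^{2k}|\hat b_k|^2,\qquad \hat\alpha_{\rm out}=\frac{\kappa e^{LU}}{1+nU}. \tag{5}$$

Let $\hat\theta_{\rm out}$ minimize (3) with this weight over $\beta$, keeping $\gamma$ at its internal estimate.

**Theorem 4.1 (Strict improvement for every teacher).** *Assume (B3). There are positive constants $\omega,L,\kappa,a_0,c,n_0$ such that, if $a\le a_0$ and $n\ge n_0$, then for every teacher*

$$\operatorname{Gain}(\hat\theta_{\rm out})\ge\frac{c}{n(p+nB)}>0.$$

The denominator in (5) produces Stein shrinkage. The exponential factor, a standard barrier-function device, offsets curvature effects like the one in Example 3.2. The powers of $\omega$ address a problem specific to survival data: the KL penalty reuses earlier outcomes through the indicators $Y_k$. This dependence runs only forward in time, so geometric weights can make it small.

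### 4.2. Distill into the Full Network

For $p\ge3$, define

$$T=n\hat b^\top\hat H^{-1}\hat b,\qquad \phi(T)=\int_0^T\min\{1,(p-\tfrac32-y)_+\}\,dy,\qquad \hat\alpha_{\rm full}=\frac{\phi(T)}{T}. \tag{6}$$

The weight is one for $T\le p-5/2$ and equals $(p-2)/T$ for $T\ge p-3/2$. It is a smoothed positive-part James–Stein weight of the type studied by Baranchik (1970). Set it to zero if $\hat H$ is not positive definite. Let $\hat\theta_{\rm full}$ minimize (3) over $\Theta$ with this weight.

**Theorem 4.2 (Sharp gain).** *Let $p\ge3$. There are $\mu_0,C,n_0>0$ such that, whenever $\mu\le\mu_0$ and $n\ge n_0$,*

$$\operatorname{Gain}(\hat\theta_{\rm full})\ge\{1-C(\mu+n^{-1/2})\}\frac{(p-2)^2}{2n(p+nB)}.$$

The user does not need to know whether the teacher is accurate, because the two guarantees can be combined.

**Theorem 4.3 (One estimator with both guarantees).** *Assume (B3) and fix $t\in(0,1)$. There are a data-driven convex combination $\hat\theta$ of $\hat\theta_0,\hat\theta_{\rm out},\hat\theta_{\rm full}$ and positive constants $a_t,c_t,q_t,n_t$ such that, if $a\le a_t$ and $n\ge n_t$, then*

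$$\operatorname{Gain}(\hat\theta)\ge\frac{c_t}{n(p+nB)}\qquad\text{for every teacher},$$

$$\operatorname{Gain}(\hat\theta)\ge(1-t)\frac{(p-2)^2}{2n(p+nB)}\qquad\text{for every teacher with }Q^\star\le q_t.$$

The combination is given explicitly in (19).

### 4.3. Optimality of the Gain

Fix the law of $Z$ and the censoring law given $Z$. Let $P_\theta$ be the data distribution with true hazards $\lambda_\theta$. Take the teacher $\lambda_{\tilde\theta}$, and suppose that (B1)–(B2) hold under $P_\theta$, with a common $\Lambda$, for all $\theta$ near $\tilde\theta$. Let $\tilde H$ be the value of $H$ under $P_{\tilde\theta}$. A subscript $\theta$ indicates evaluation under $P_\theta$.

**Theorem 4.4 (Lower bound).** *Let $p\ge2$ and $t>0$. There are $M>1$ and $r_0>0$, depending on $t$ and this family, with the following property. Whenever $(r_0\sqrt n)^{-1}\le r\le r_0$, every $\Theta$-valued estimator $\check\theta$ satisfies*

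$$\operatorname{Gain}_\theta(\check\theta)\le\frac{(p-2)^2+t}{2n(p+nB_\theta)}$$

*at some $\theta$ with $r\le|\tilde H^{1/2}(\theta-\tilde\theta)|\le Mr$.*

These targets have $a=0$ and $Q^\star=O(M^2r^2)$. Thus the constant in Theorems 4.2 and 4.3 is optimal at every scale $n^{-1}\ll B\ll1$, even for estimators that know the scale. The order in Theorem 4.1 is also optimal. For $B\asymp1$, take $r=r_0$. For $B=O(1/n)$, the gain cannot exceed the internal excess risk. The case $p=2$ shows that the condition $d\ge3$ cannot be relaxed to $d\ge2$.

For an accurate fixed teacher, $\tau^\sharp=p+O(\mu)$, so an oracle that knows $B$ gains about $p^2/(2n^2B)$. The exact price of not knowing $B$ is therefore the factor $(1-2/p)^2$.

## 5. Discussion

Deterministic and data-driven weights behave differently. A small deterministic weight helps or hurts according to the sign of $\tau^\sharp$. A suitably chosen data-driven weight helps for every teacher and can attain the best possible guaranteed gain.

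The results have limits. The dimension is fixed, and the sample-size thresholds are not evaluated numerically. As in Deng et al., the nonsingular Hessian excludes overparameterized networks. Section 4 requires the approximation error to be below a fixed threshold, and it does not analyze cross-validated weights.

The tuning constants in (5) depend on $\Lambda$. When $a=0$, strict improvement does not require knowing $\Lambda$. Let $n_j$ be increasing thresholds from Theorem 4.1 for $\Lambda=j$, and use the constants for $\Lambda=j$ when $n_j\le n<n_{j+1}$. For all sufficiently large $n$, this rule strictly improves on internal training for every teacher.

## A. Proofs

### A.1. Setup and Notation

The difference between the two losses is

$$q-m=\sum_kY_k\{(\delta_k-\tilde\lambda_k)^\top r_{\theta,k}-\operatorname{Ent}(\tilde\lambda_k)\}, \tag{7}$$

where the entropy lies in $[0,\log(J+1)]$. We work in the Banach space $C^6(\Theta)^2$, with elements $x=(f,g)$, and write $D$ for the Fréchet derivative. Define

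$$x_O=(m,q-m)(\cdot\,;O),\qquad x_n=(R_n,Q_n-R_n),\qquad x^\star=(R,Q-R).$$

At $x=x_n$, the function $f+\alpha g$ is the objective (3). Put $e=\|x-x^\star\|$ and $e_n=\|x_n-x^\star\|$.

By (B1) and (7), the derivatives of $x_O$ through order six are bounded and Lipschitz in $\theta$, uniformly over observations and teachers. For a bounded class that is Lipschitz in a compact finite-dimensional index, Dudley's entropy bound gives an expected uniform deviation of at most $C/\sqrt n$. The bounded-differences inequality (see Boucheron et al., 2013, for both facts) then gives

$$P(\sqrt n\,e_n>C+y)\le e^{-cy^2},\qquad Ee_n^j\le C_jn^{-j/2}. \tag{8}$$

We also use

$$\Sigma=H+O(a),\qquad |b|\le E|\nabla q|\le C\sqrt{Q^\star},\qquad \sup_\Theta\|\nabla^j(Q-R)\|\le C\mu\quad(1\le j\le6). \tag{9}$$

The last two bounds follow from Pinsker's inequality, Cauchy–Schwarz, (2), and (7). For the first, let $V(\lambda)=\operatorname{diag}(\lambda)-\lambda\lambda^\top$. The score differs by $O(a)$ in $L^1$ from $\sum_kY_k\nabla r_k^\top(\lambda_k^\circ-\delta_k)$, and both are bounded. The summands are martingale differences by (2). Hence $\Sigma=E\sum_kY_k\nabla r_k^\top V(\lambda_k^\circ)\nabla r_k+O(a)$. Differentiating $m$ twice gives the same expression for $H$.

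**Lemma A.1 (Localization).** *There are a ball $\mathcal N\subset\Theta$ centered at $\theta^\star$ and $\varepsilon>0$ with the following property. Suppose the first two derivatives of $F-R$ are bounded by $\varepsilon$ on $\Theta$. Then $\nabla^2F\succeq I/\Lambda$ on $\mathcal N$. On the intersection of $\Theta$ with any affine subspace passing within $\varepsilon$ of $\theta^\star$, the function $F$ has a unique minimizer, which lies in the interior of $\mathcal N$.*

*Proof.* Condition (B2) gives $H\succeq2I/\Lambda$. Choose the radius $\rho$ so that $\nabla^2R\succeq3I/(2\Lambda)$ on $\mathcal N$. If $|\theta'-\theta^\star|\le\varepsilon$ and $|\theta-\theta^\star|\ge\rho$, then $F(\theta)-F(\theta')\ge\rho^2/\Lambda-C\varepsilon$. Both claims follow for small $\varepsilon$. ∎

Let $\mathcal U$ be a sufficiently small fixed ball about $x^\star$. For $x\in\mathcal U$, let $\theta_0(x)$ minimize $f$, so that $|\theta_0(x)-\theta^\star|\le Ce$. Let $\Pi$ be the matrix embedding the coordinates to be refitted, and put

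$$W(x)=\Pi^\top\nabla g(\theta_0(x)),\qquad H_\Pi=\Pi^\top H\Pi.$$

Thus $W(x_n)=\Pi^\top\hat b$ when $x_n\in\mathcal U$. Let $\theta_\alpha(x)$ minimize $f+\alpha g$ on $\Theta\cap(\theta_0(x)+\operatorname{range}\Pi)$. Lemma A.1 applies in three cases.

- **Small weight:** $\Pi=I$ and $\alpha$ is below a fixed constant.
- **Full network:** $\Pi=I$, $\alpha\in[0,1]$, and $\mu\le\mu_0$. Here we use (9).
- **Output layer:** $\Pi$ embeds $\beta$, $\alpha\in[0,1]$, and $\alpha|W|\le\varepsilon/2$. By (7), we may restrict to the closed subspace on which $g$ is affine in $\beta$. On the slice, the objective is then $f+\alpha W^\top\beta$ plus a constant.

In each case, the implicit function theorem makes $\theta_\alpha(x)$ a $C^5$ function of $(x,\alpha)$ with uniformly bounded derivatives. Subtracting the gradients at $\theta_\alpha$ and $\theta_0$ gives

$$\theta_\alpha-\theta_0=-\alpha\Pi A^{-1}W,\qquad A=\int_0^1\Pi^\top\nabla^2(f+\alpha g)\big(\theta_0+y(\theta_\alpha-\theta_0)\big)\Pi\,dy. \tag{10}$$

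The matrix $A(x,\alpha)\succeq I/\Lambda$ has bounded first and second derivatives.

In expectations, functions defined on $\mathcal U$ are set to zero outside it. Since $R$ is bounded and $P(x_n\notin\mathcal U)\le Ce^{-cn}$, this changes each gain by $O(e^{-cn})$.

### A.2. Proof of Theorem 3.1

**Step 1: Expectations of smooth functionals.** Let $F$ have four bounded continuous derivatives on $\mathcal U$, and put $\nu=x_O-x^\star$. Then

$$EF(x_n)=F(x^\star)+\frac1{2n}E\,D^2F(x^\star)[\nu,\nu]+O(n^{-2}). \tag{11}$$

Indeed, the linear Taylor term has mean zero. By independence, the cubic term has mean $E\,D^3F(x^\star)[\nu,\nu,\nu]/(6n^2)$. The remainder is $O(Ee_n^4)$. With only two bounded derivatives, the same argument gives $EF(x_n)=F(x^\star)+O(1/n)$.

Write $\nu=(\nu_f,\nu_g)$ and $\dot\theta=D\theta_0(x^\star)[\nu]=-H^{-1}\nabla\nu_f$. The quadratic Taylor term of $R(\theta_0(x))$ is $\dot\theta^\top H\dot\theta/2$. Thus (11) proves the assertion about $\hat\theta_0$.

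**Step 2: Expansion in the weight.** Taylor's formula in $\alpha$ gives

$$R(\theta_\alpha(x))-R(\theta_0(x))=\alpha F_1(x)+\alpha^2F_2(x,\alpha),$$

where $F_1$ has four bounded derivatives in $x$ and $F_2$ has at least two. Explicitly,

$$F_1(x)=\nabla(f-R)(\theta_0(x))^\top v(x),\qquad v(x)=\{\nabla^2f(\theta_0(x))\}^{-1}\nabla g(\theta_0(x)),$$

where we used $\nabla f(\theta_0(x))=0$. In particular, $F_1(x^\star)=0$. At $x^\star$, (10) has $W=b$ and $A=H+O(\alpha)$, so $F_2(x^\star,\alpha)=B/2+O(\alpha B)$. Step 1 yields

$$EF_2(x_n,\alpha)=B/2+O(\alpha B+n^{-1}).$$

**Step 3: The linear coefficient.** The quadratic Taylor term of $F_1$ in direction $\nu$ is $\dot\theta^\top\nabla^2\nu_f\,v+\nabla\nu_f^\top\dot v$, where

$$\dot v=H^{-1}\{\nabla\nu_g+(G-H)\dot\theta-\nabla^2\nu_f\,v-\nabla^3R[\dot\theta,v,\cdot]\}.$$

Substitute $\nabla\nu_f=\nabla m$, $\nabla^2\nu_f=\nabla^2m-H$, and $\nabla\nu_g=\nabla q-\nabla m-b$. Since $E\nabla m=0$, the expectation is

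$$\operatorname{tr}\{H^{-1}(\Omega-\Sigma)\}-\operatorname{tr}\{H^{-1}(G-H)H^{-1}\Sigma\}-2v^\top E(\nabla^2m\,H^{-1}\nabla m)+E\,\nabla^3R[H^{-1}\nabla m,H^{-1}\nabla m,v].$$

This equals $-\tau^\sharp$. Hence $EF_1(x_n)=-\tau^\sharp/n+O(n^{-2})$ by (11). Combining this with Step 2 and $\alpha=\eta+O(\eta^2)$ completes the proof. ∎

### A.3. A Stein Identity with Relative Error

We use the standard leave-one-out argument of Stein's method, keeping its error proportional to the size of the gain. Define

$$\sigma(x)=(|W(x)|^2+n^{-1})^{1/2},\qquad s_n=\frac1{n^2\sigma(x^\star)^2}=\frac1{n(1+n|\Pi^\top b|^2)}.$$

The function $\sigma$ is bounded, Lipschitz, and at least $n^{-1/2}$. Together with (8), this gives

$$\frac{\sigma(x)}{\sigma(x')}\le1+C\sqrt n\|x-x'\|,\qquad E\frac{e_n^j}{n^2\sigma(x_n)^2}\le C_jn^{-j/2}s_n. \tag{12}$$

Also $s_n\ge c/n^2$, so exponentially small errors are $O(n^{-1/2}s_n)$. Finally, let

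$$\zeta_j=E\{\partial_jm(\theta^\star;O)\,x_O\},\qquad \zeta(w)=\sum_{j=1}^pw_j\zeta_j.$$

Below, $\operatorname{Lip}$ denotes the local Lipschitz constant at $x$.

**Lemma A.2.** *Let $u:\mathcal U\to\mathbb R^p$ be continuously differentiable, with $\theta_0+u\in\mathcal N$ and*

$$|u|\le\frac\Gamma{n\sigma},\qquad\|Du\|\le\frac\Gamma{n\sigma^2},\qquad\operatorname{Lip}(Du)\le\frac\Gamma{n\sigma^3}.$$

*Put $\Psi_u=\frac12u^\top Hu-\frac1n\sum_jDu_j[\zeta_j]$. With all functions evaluated at $x_n$, and for $n$ sufficiently large,*

$$\big|E\{R(\theta_0+u)-R(\theta_0)\}-E\Psi_u\big|\le\frac CnE|u|+C_\Gamma n^{-1/2}s_n.$$

*The constant $C$ does not depend on $\Gamma$.*

*Proof.* **Step 1: Taylor expansion.** Since $\nabla f(\theta_0)=0$ and $\nabla R(\theta^\star)=0$,

$$\nabla R(\theta_0)=\nabla(R-f)(\theta_0)=-\nabla f(\theta^\star)+O(e^2). \tag{13}$$

Consequently, at $x_n$,

$$R(\theta_0+u)-R(\theta_0)=-\nabla R_n(\theta^\star)^\top u+\tfrac12u^\top Hu+O\{e_n^2|u|+(e_n+|u|)|u|^2\}.$$

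As $|u|\le\Gamma/\sqrt n$, (12) bounds the mean of $(e_n+|u|)|u|^2$ by $C_\Gamma n^{-1/2}s_n$. For the other error, integrating $Du$ along a segment gives

$$|u(x_n)-u(x^\star)|\le C_\Gamma ns_n(1+\sqrt n\,e_n)^2e_n.$$

Use this bound to replace $u(x_n)$ by $u(x^\star)$, apply $Ee_n^2\le C/n$, and then reverse the replacement. The result is

$$E(e_n^2|u|)\le\frac CnE|u|+C_\Gamma n^{-1/2}s_n.$$

**Step 2: Removal of one subject.** Let $x^-=x_n-(x_{O_1}-x^\star)/n$, which is independent of $O_1$. Restrict to the event that $x^-$ lies in the concentric ball of half the radius of $\mathcal U$. This has exponentially small cost. On the segment from $x^-$ to $x_n$, the function $\sigma$ varies by a bounded factor. Therefore

$$u(x_n)=u(x^-)+\frac1nDu(x^-)[x_{O_1}-x^\star]+O_\Gamma\{n^{-3}\sigma(x_n)^{-3}\}.$$

By (12) and $\sigma\ge n^{-1/2}$, the error has mean $O_\Gamma(n^{-1/2}s_n)$. Exchangeability, independence, and $E\nabla m=0$ now give

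$$E\{\nabla R_n(\theta^\star)^\top u(x_n)\}=E\{\nabla m(\theta^\star;O_1)^\top u(x_n)\}=\frac1nE\sum_jDu_j(x^-)[\zeta_j]+O_\Gamma(n^{-1/2}s_n).$$

Replacing $x^-$ by $x_n$ costs the same order. ∎

Call a $C^1$ weight $\alpha:\mathcal U\to[0,1]$ *regular* if, for some $\Gamma$ independent of $n$ and the teacher,

$$\alpha\le\frac\Gamma{n\sigma^2},\qquad\|D\alpha\|\le\frac\Gamma{n\sigma^3},\qquad\operatorname{Lip}(D\alpha)\le\frac\Gamma{n\sigma^4}.$$

Both (5) and (6) are regular. For $y=nU$ or $y=T$, we have $1+y\asymp n\sigma^2$, $\|Dy\|\le Cn\sigma$, and $\|D^2y\|\le Cn$. The functions $1/(1+y)$ and $\phi(y)/y$ have Lipschitz first derivatives, and their $j$th derivatives are $O((1+y)^{-1-j})$ almost everywhere for $j\le2$. The factor $e^{LU}$ has bounded derivatives. Regularity follows by the chain rule.

Define

$$S=GH^{-1}\Sigma-\Omega,\qquad N=\Pi^\top S\Pi H_\Pi^{-1},\qquad w=\Pi H_\Pi^{-1}W.$$

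**Lemma A.3.** *Let $\alpha$ be regular, and let $u=\theta_{\alpha(x)}(x)-\theta_0(x)$. In the full-network and output-layer cases, for large $n$, Lemma A.2 applies to $u$, and $|u|\le\Lambda\alpha|W|$. Moreover,*

$$n\Psi_u=\frac n2\alpha^2W^\top H_\Pi^{-1}W-\alpha\operatorname{tr}N+D\alpha[\zeta(w)]+O(\alpha|W|)+O_\Gamma\Big(\frac{\mu'+e+n^{-1/2}}{n\sigma^2}\Big), \tag{14}$$

$$DW[\zeta(w)]=-NW+O(e|W|). \tag{15}$$

*Here $\mu'=\mu$ for the full network and $\mu'=0$ for the output layer. The constant in $O(\alpha|W|)$ does not depend on $\Gamma$.*

*Proof.* Since $\alpha|W|\le\Gamma/\sqrt n$, representation (10) applies for large $n$. It gives the bound on $|u|$. Differentiation gives

$$Du[\nu]=-\Pi\big\{\alpha A^{-1}DW[\nu]+D\alpha[\nu]\,\partial_\alpha(\alpha A^{-1})W+\alpha\,\partial_x(A^{-1})[\nu]W\big\}. \tag{16}$$

Because $|W|\le\sigma\le C$ and $n\sigma^2\ge1$, the product rule gives the three bounds required by Lemma A.2, with a constant depending on $\Gamma$.

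For the full network, $\Pi^\top\nabla^2g\,\Pi=O(\mu+e)$ by (9). For the output layer, this matrix is zero. In both cases $|\partial_\alpha\theta_\alpha|\le C|W|$. Hence both $A^{-1}$ and $\partial_\alpha(\alpha A^{-1})$ equal $H_\Pi^{-1}+O(\mu'+e+\alpha|W|)$.

Next,

$$DW(x^\star)[\nu]=\Pi^\top\{\nabla\nu_g-(G-H)H^{-1}\nabla\nu_f\}.$$

For $\nu=\zeta_j$, the vectors $\nabla\nu_f$ and $\nabla\nu_g$ are the $j$th columns of $\Sigma$ and $\Omega-\Sigma$. Thus $DW(x)[\zeta_j]$ is the $j$th column of $-\Pi^\top S$, up to $O(e)$. This proves (15). Substituting these estimates into (10), (16), and the definition of $\Psi_u$ proves (14). The last term of (16) supplies the $O(\alpha|W|)$ error. ∎

### A.4. Proof of Theorem 4.1

**Step 1: Triangular structure.** Under (B3), $H_\Pi$ is block diagonal. Also $\Pi^\top G\Pi=H_\Pi$, because $Q-R$ is affine in $\beta$. The $(k,l)$ block of $\Pi^\top\Omega\Pi$ is

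$$E\big[Y_kX_k^\top(\lambda_{\theta^\star,k}-\tilde\lambda_k)\,(Y_l\lambda_{\theta^\star,l}-\delta_l)^\top X_l\big],$$

where $X_k=X_{\gamma^\star,k}(Z)$. If $l\ge k$, everything except $\delta_l$ is $\mathcal F_l$-measurable, so this block is $O(a)$ by (2). Using (9), we obtain

$$N=I+N_0+O(a),$$

where $N_0$ is strictly block lower triangular and bounded uniformly over teachers.

Let $\langle z,z'\rangle_\omega=\sum_k\omega^{2k}z_k^\top z'_k$, so that $U=\langle W,W\rangle_\omega$. Passing to this norm multiplies block $(k,l)$ of a matrix by $\omega^{k-l}$. Thus $N_0$ has operator norm $O(\omega)$. Choose $\omega\le1$ small, and then $a_0$ small. For every teacher,

$$\tfrac78U\le\langle W,NW\rangle_\omega\le\tfrac98U,\qquad\operatorname{tr}N\ge d-\tfrac14. \tag{17}$$

**Step 2: A pointwise inequality.** For the weight (5), equation (15) gives

$$D\alpha[\zeta(w)]=-2\alpha\Big(L-\frac n{1+nU}\Big)\langle W,NW\rangle_\omega+O_\Gamma\Big(\frac e{n\sigma^2}\Big).$$

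By (17) and $d\ge3$,

$$\operatorname{tr}N+2\Big(L-\frac n{1+nU}\Big)\langle W,NW\rangle_\omega\ge d-\tfrac14+\tfrac74LU-\tfrac94\ge\tfrac12+LU.$$

Lemmas A.2 and A.3, with (12), therefore yield

$$\operatorname{Gain}(\hat\theta_{\rm out})\ge\frac1nE\Big[\alpha\Big\{\tfrac12+LU-C_0|W|-\frac n2\alpha W^\top H_\Pi^{-1}W\Big\}\Big]-C_\Gamma n^{-1/2}s_n,$$

where $C_0$ does not depend on $L$ or $\kappa$.

**Step 3: Choice of constants.** Take $L=2C_0^2\omega^{-2K}$. Then $C_0|W|\le1/8+2C_0^2|W|^2\le1/8+LU$. By (B1), $U$ has a bound $U_{\max}$ that holds for all samples and teachers. Choose $\kappa$ so that $\Lambda\omega^{-2K}\kappa e^{LU_{\max}}\le1/8$. Then $\alpha\le1$, and the last term in braces is at most $1/8$ in absolute value. Hence

$$\operatorname{Gain}(\hat\theta_{\rm out})\ge\frac{E\alpha}{4n}-C_\Gamma n^{-1/2}s_n.$$

Since $\alpha\ge\kappa/(n\sigma^2)$, (8) and the first inequality in (12) give $E\alpha\ge cns_n$. The gain is therefore at least $c's_n$ beyond a teacher-independent $n_0$. Finally, $|\Pi^\top b|^2\le CB$, so $s_n\ge c/\{n(p+nB)\}$. ∎

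### A.5. Proof of Theorem 4.2

**Step 1: Reduction to the James–Stein expression.** Here $\Pi=I$, so $s_n\asymp1/\{n(p+nB)\}$. By (9), $N=I+O(\mu)$ and $|W|\le C(\mu+e)$. Differentiating the inverse Hessian in $T$ along $\zeta(w)$ contributes $O(n|W|^3)$. Thus (15) gives

$$DT[\zeta(w)]=-2T\{1+O(\mu+e)\}.$$

Write $p'=p-2$. Substituting $\alpha=\phi(T)/T$ into (14) gives

$$-n\Psi_u=\frac{p'\phi(T)-\phi(T)^2/2}{T}+2\phi'(T)+O\Big(\frac{\mu+e+n^{-1/2}}{n\sigma^2}\Big).$$

Define $\Phi(y)=p'-y/2$ for $0\le y\le p'$, and $\Phi(y)=p'^2/(2y)$ for $y\ge p'$. This function is positive, decreasing, convex, and at most $p'^2/(2y)$.

The sum of the two leading terms above is at least $\Phi(T)$. This is immediate when $|T-p'|\ge1/2$. Otherwise, put $z=p'+1/2-T\in[0,1]$, so that $\phi=p'-z^2/2$ and $\phi'=z$. The sum is then $p'^2/(2T)-z^4/(8T)+2z$, which is at least $p'^2/(2T)$ because $T\ge1/2$. Therefore

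$$\Psi_u\le-\frac{\Phi(T)}n+\frac{C(\mu+e+n^{-1/2})}{n^2\sigma^2}. \tag{18}$$

Also $E|u|/n\le C(\mu+n^{-1/2})s_n$ by (12). Lemma A.2 now gives

$$\operatorname{Gain}(\hat\theta_{\rm full})\ge\frac1nE\Phi(T)-C(\mu+n^{-1/2})s_n.$$

**Step 2: The mean of $T$.** The linear expansion of $W$ is

$$W(x_n)=b+\frac1n\sum_{i=1}^n\{\nabla q(\theta^\star;O_i)-b-GH^{-1}\nabla m(\theta^\star;O_i)\}+O(e_n^2).$$

The summands are centered and have covariance $H+O(\mu)$ by (9). Since $|b|\le C\mu$,

$$E(nW^\top H^{-1}W)=nB+p+O(\mu+n^{-1/2}).$$

Replacing $H$ by $\hat H$ costs at most $CnE(e_n|W|^2)\le Cn^{-1/2}(1+nB)$. Consequently,

$$E(T\mid x_n\in\mathcal U)\le(p+nB)\{1+C(\mu+n^{-1/2})\}.$$

The right side exceeds $p'$. Jensen's inequality for $\Phi$, conditional on $x_n\in\mathcal U$, completes the proof. ∎

### A.6. Proof of Theorem 4.3

**Step 1: Construction.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and zero on $[0,\infty)$, with $|\chi_0'|\le1$. For small $h>0$, put $\chi(y)=\chi_0(h\log(y/h^2))$, extended by one for $y\le0$. Then $|y\chi'(y)|\le h$. Moreover, $\chi=0$ above $h^2$, and $\chi=1$ below $h_1=h^2e^{-2/h}$. With $\hat Q=Q_n(\hat\theta_0)$, define

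$$\hat\theta_\chi=\hat\theta_0+\chi(\hat Q)(\hat\theta_{\rm full}-\hat\theta_0),\qquad\hat\theta=\Big(1-\frac t2\Big)\hat\theta_\chi+\frac t2\hat\theta_{\rm out}. \tag{19}$$

Assume $a\le\min(h,a_0)$ and $3h\le\mu_0$. We claim that, for every teacher and all large $n$,

$$\operatorname{Gain}(\hat\theta_\chi)\ge-\frac{Ch+C_hn^{-1/2}}{n(p+nB)}, \tag{20}$$

where $C$ does not depend on $h$.

**Step 2: Cost of the cutoff.** Regard $\hat Q$ as the functional $(f+g)(\theta_0(x))$, so that $\hat Q=Q^\star+O(e)$. If $Q^\star>2h^2$, then $\hat\theta_\chi=\hat\theta_0$ outside an event of probability at most $C_he^{-c_hn}$. This proves (20) in that case.

Otherwise $\mu\le3h$. Let $u$ be the full-network displacement. Lemma A.2 applies to $\chi(\hat Q)u$, with $\Gamma$ depending on $h$. Since $\chi^2\le\chi$,

$$\Psi_{\chi u}\le\chi\Psi_u+\frac1n|\chi'(\hat Q)|\,|D\hat Q[\zeta(u)]|.$$

Because $q\ge0$ and the score is bounded,

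$$D\hat Q[\zeta_j]=E(q\,\partial_jm)-(b^\top H^{-1}\Sigma)_j+O(e)=O(Q^\star+|b|+e).$$

Also $|u|\le C(|b|+e)/(n\sigma^2)$ and $|b|^2\le CQ^\star$. Hence $|D\hat Q[\zeta(u)]|\le C(|\hat Q|+e)/(n\sigma^2)$. Using (18) and $|y\chi'(y)|\le h$, we get

$$\Psi_{\chi u}\le\frac{Ch+C_h(e+n^{-1/2})}{n^2\sigma^2}.$$

Finally, $E|\chi u|/n\le C(h+n^{-1/2})s_n$. Lemma A.2 and (12) prove (20).

**Step 3: Combination.** Outside an exponentially unlikely event, both $\hat\theta_\chi$ and $\hat\theta_{\rm out}$ lie in $\mathcal N$, where $R$ is convex. Therefore

$$\operatorname{Gain}(\hat\theta)\ge\Big(1-\frac t2\Big)\operatorname{Gain}(\hat\theta_\chi)+\frac t2\operatorname{Gain}(\hat\theta_{\rm out})-C_he^{-c_hn}.$$

Choose $h$ sufficiently small relative to $t$, and then $n_t$ sufficiently large. Theorem 4.1 and (20) give the first assertion. If $Q^\star\le q_t:=h_1/2$, then $\hat\theta_\chi=\hat\theta_{\rm full}$ outside an exponentially unlikely event. Theorem 4.2 gives the second assertion. ∎

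### A.7. Proof of Theorem 4.4

The argument is an approximate version of Brown's (1971) relation between Bayes gain and Fisher information. The prior is a near-extremizer of Hardy's inequality.

After an affine change of coordinates, assume $\tilde\theta=0$ and $\tilde H=I$. The likelihood is proportional in $\theta$ to $e^{-nR_n(\theta)}$. The at-risk probabilities given $Z$ are smooth in $\theta$, so

$$\nabla^2R_\theta(\theta')=I+O(|\theta|+|\theta'|),\qquad b_\theta=\theta+O(|\theta|^2),\qquad B_\theta=|\theta|^2\{1+O(|\theta|)\}. \tag{21}$$

**Step 1: A bound on the average gain.** Fix a small $h>0$. Choose a ball $\mathcal V$ about zero such that $\nabla^2R_\theta(\theta')\succeq(1-h)I$ for $\theta,\theta'\in\mathcal V$. Let $\pi=\psi^2$ be a probability density, with $\psi$ smooth and supported in a sufficiently small ball about zero. Put $\mathcal I=4\int|\nabla\psi|^2$.

Whenever $\check\theta\notin\mathcal V$, replace it by zero. By (B2), this lowers its loss at every $\theta$ in the support of $\pi$. We may thus assume $\check\theta\in\mathcal V$. If also $\hat\theta_0\in\mathcal V$, strong convexity gives

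$$R_\theta(\hat\theta_0)-R_\theta(\check\theta)\le-\nabla R_\theta(\hat\theta_0)^\top(\check\theta-\hat\theta_0)-\frac{1-h}2|\check\theta-\hat\theta_0|^2.$$

Draw $\theta$ from $\pi$, condition on the data, and maximize the right side over $\check\theta-\hat\theta_0$. The event $\hat\theta_0\notin\mathcal V$ is exponentially unlikely, so

$$\int\operatorname{Gain}_\theta(\check\theta)\,\pi(\theta)\,d\theta\le\frac{E\big|E\{\nabla R_\theta(\hat\theta_0)\mid\text{data}\}\big|^2}{2(1-h)}+C_he^{-c_hn}.$$

By (13) and (8), the vector $\nabla R_\theta(\hat\theta_0)+\nabla R_n(\theta)$ has $L^2$ norm at most $C/n$. Integration by parts against the posterior density, which is proportional to $\pi e^{-nR_n}$, gives

$$E\{n\nabla R_n(\theta)\mid\text{data}\}=E\{\nabla\log\pi(\theta)\mid\text{data}\}.$$

The right side has $L^2$ norm at most $\sqrt{\mathcal I}$. It follows that

$$\int\operatorname{Gain}_\theta(\check\theta)\,\pi(\theta)\,d\theta\le\frac{(\sqrt{\mathcal I}+C)^2}{2(1-h)n^2}+C_he^{-c_hn}\le\frac{(1+h)\mathcal I+C_h'}{2(1-h)n^2}. \tag{22}$$

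**Step 2: Choice of prior.** For $M$ sufficiently large, there is a nonzero $\xi\in C_c^\infty(0,\log M)$ with $4\int\xi'^2\le h\int\xi^2$. Take

$$\psi(\theta)\propto|\theta|^{-(p-2)/2}\,\xi\{\log(|\theta|/r)\},$$

and put $\mathcal J=\int|\theta|^{-2}\pi(\theta)\,d\theta$. Polar coordinates give

$$\frac{\mathcal I}{\mathcal J}=\frac{\int\{2\xi'-(p-2)\xi\}^2}{\int\xi^2}\le(p-2)^2+h.$$

Moreover, $\mathcal J\ge(Mr_0)^{-2}$. Choose $r_0$ so small that Step 1 applies and $C_h'\le h\mathcal J$. Then (22) is at most $\{(p-2)^2+Ch\}\mathcal J/(2n^2)$. Some $\theta$ in the support therefore satisfies

$$\operatorname{Gain}_\theta(\check\theta)\le\frac{(p-2)^2+Ch}{2n^2|\theta|^2}.$$

On this support, $n|\theta|^2\ge r_0^{-2}$ and $|\theta|\le Mr_0$. By (21), $p+nB_\theta\le(1+pr_0^2+CMr_0)\,n|\theta|^2$. Taking $h$ small relative to $t$, and then reducing $r_0$, completes the proof. ∎
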